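# Optimal large deviations of estimators in continuous-time regression with sub-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-time regression model with an arbitrary parameter set and an arbitrarily dependent sub-Gaussian noise. We give a necessary and sufficient condition for the existence of a signal estimator whose error exceeds $R$ with probability at most $\exp\{-R^2/2+O(\phi(R))\}$, for all $R$ at once. From this we obtain the exact minimax rate of large deviations for the regression parameter and show that Gaussian noise is least favourable. For the frequency of a harmonic the rate is computed explicitly, and the least squares estimator is shown to miss it.

## 1. Introduction

General exponential bounds for the tails of parametric estimators go back to Ibragimov and Has'minskii [10]. For the least squares estimator (l.s.e.) in nonlinear regression, Ivanov [11] found a power bound and Prakasa Rao [21] an exponential one for Gaussian errors. Sieders and Dzhaparidze [23] treated independent sub-Gaussian errors. Jointly strictly sub-Gaussian (j.s.s.-G.) noise in the sense of [4] was studied by Ivanov [12] in discrete time and by Ivanov and Orlovskyi [13] in continuous time. Theorem 2 of [13] gives, for large $T$ and $R$,

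$$P\{|s_T(\theta_T-\theta)|\ge R\}\le B_0e^{-bR^2}\tag{1}$$

with any $b<c_0/(8d_0(1+q))$. Here $q$ is the dimension of the parameter, $s_T$ is a normalizing matrix, $c_0$ measures the separation of the signals, and $d_0$ bounds the covariance operator of the noise.

These works, like that of Golubev and Spokoiny [8], bound a given estimator under sufficient conditions. They do not say how small the probabilities can be made, for which regression functions, or whether non-Gaussian noise makes the problem harder.

Partial answers of two kinds are known. The first kind is exact but asymptotic. The closest work is that of Puhalskii and Spokoiny [22], who find minimax rates for sequences of experiments satisfying a large deviation principle. Kester and Kallenberg [15] show that optimality of maximum likelihood can fail in curved families, and Ermakov [7] treats moderate deviations in regular models.

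The second kind is nonasymptotic but loses constant factors, and therefore loses the rate. It includes the local entropy theory [2, 19] and the minimax quantiles of Ma, Verchand and Samworth [18]. For linear functionals on convex sets, sharper results are due to Donoho [6] and to Juditsky and Nemirovski [14]. The comparison of sub-Gaussian with Gaussian vectors by van Handel [26] does not preserve the rate either, because its best constant exceeds one [16].

Our results are nonasymptotic and keep the exact rate. We observe

$$X(t)=a(t,\theta)+\varepsilon(t),\qquad t\in[0,T],$$

where $\theta$ belongs to an arbitrary set $\Theta$. Let $H=L_2[0,T]$, with norm $\|\cdot\|$. Fix a bounded, positive and injective operator $B$ on $H$.

**N1.** The noise $\varepsilon$ is a random element of $H$, and
$$E\exp\langle\Delta,\varepsilon\rangle\le\exp\{\tfrac12\langle B\Delta,\Delta\rangle\},\qquad\Delta\in H.$$

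By [13, Lemma 1] and Fatou's lemma, the j.s.s.-G. noise of [13] satisfies **N1**. One can take for $B$ its covariance operator, or $B=d_0I$ if only the bound $d_0$ is known.

**R1.** For every $\theta$ there is $m(\theta)\in H$ with $a(\cdot,\theta)=B^{1/2}m(\theta)$.

For $B=d_0I$ this only says that $a(\cdot,\theta)\in H$. Conditions **N1** and **R1** are assumed throughout. We call $m(\theta)$ the signal and put $M=m(\Theta)$. An estimator is a Borel function of $X$. It may depend on $B$, but not otherwise on the law of the noise.

The main result determines when some estimator $\hat m$ satisfies

$$P_\theta\{\|\hat m-m(\theta)\|\ge R\}\le\exp\{-R^2/2+\phi(R)\}\quad\text{for all }R>0,\ \theta\in\Theta.\tag{2}$$

Up to an absolute factor in $\phi$, this happens if and only if $\phi$ dominates the increments of the canonical Gaussian process on a net of $M$. No smoothness, convexity, identifiability or mixing is assumed. The estimator $\hat m$ then reduces parameter estimation to a deterministic question about intersections of balls. We do not address its computation.

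Section 2 proves the criterion. Section 3 describes the attainable bounds for parameters and finds the best $b$ in (1) over all estimators. Section 4 deals with stationary noise, including noise with long memory. Section 5 contains two examples.

Below, $C,C_1,C_2,c$ are positive absolute constants, and $C,c$ may change from line to line. Open and closed balls are written $U(y,r)$ and $\bar U(y,r)$. The standard normal tail is $\Psi$. The centred Gaussian process on $H$ with $EZ(h)Z(h')=\langle h,h'\rangle$ is $Z$. The inequalities of Sudakov, Dudley and Borell–Tsirelson–Ibragimov–Sudakov are used in their standard forms [3].

## 2. Large deviations of signal estimators in models with a sub-Gaussian noise

Condition **N1** implies $E\langle\Delta,\varepsilon\rangle^2\le\|B^{1/2}\Delta\|^2$. Given $h\in H$, choose $\Delta_n$ with $\|B^{1/2}\Delta_n-h\|\le2^{-n}$. The statistic $Y(h)=\lim\langle\Delta_n,X\rangle$ exists almost surely, and we set it to zero otherwise. It is almost surely linear in $h$, and by Fatou's lemma

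$$Y(h)=\langle m(\theta),h\rangle+\xi(h),\qquad Ee^{\xi(h)}\le e^{\|h\|^2/2}.\tag{3}$$

On the span of a countable set we define $Y$ on an algebraic basis and extend it linearly. It is then linear for every outcome.

**Definition 1.** Let $F\subset M$ be finite. A noise is *$F$-Gaussian* if it is centred Gaussian with covariance operator $B^{1/2}\Pi B^{1/2}$, where $\Pi$ is an orthogonal projection whose range contains $F$. A class of noises satisfying **N1** is *full* if it contains an $F$-Gaussian noise for every finite $F$.

The class of all noises satisfying **N1** is full, since $\Pi$ can be the projection on $\operatorname{span}F$. This noise has continuous paths if the regression functions are continuous. If $B$ is a covariance operator, the single Gaussian noise with covariance $B$ also forms a full class. Our upper bounds hold for all noises satisfying **N1**, and our lower bounds hold in every full class.

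For an $F$-Gaussian noise and $y\in\operatorname{span}F$, let $Q_y$ be the law of $B^{1/2}y+\varepsilon$. Under $Q_y$, the process $\xi(h)=Y(h)-\langle y,h\rangle$, $h\in\operatorname{span}F$, is distributed as $Z$. The Cameron–Martin formula and the Neyman–Pearson lemma give, for any event $\mathcal A$,

$$\frac{dQ_{y+h}}{dQ_y}=e^{\xi(h)-\|h\|^2/2},\qquad Q_y(\mathcal A)\le\Psi(x)\ \Longrightarrow\ Q_{y+h}(\mathcal A)\le\Psi(x-\|h\|).\tag{4}$$

In particular,

$$Q_{y+h}(\mathcal A)\ge\tfrac12\ \Longrightarrow\ Q_y(\mathcal A)\ge\Psi(\|h\|).\tag{5}$$

Suppose two signals are at distance $2R$. Apply (5) at their midpoint. For one of the two signals, any given estimator errs by at least $R$ with probability at least $\Psi(R)$. So the term $R^2/2$ in (2) cannot be improved at any such $R$.

**Definition 2.** A *gauge* is a function $\phi$ on $(0,\infty)$ such that $\phi(R)/R$ is nondecreasing and at least one, while $\phi(R)/R^2$ is nonincreasing and tends to zero. We put $\phi(0)=0$ and let $\rho(\phi)$ be the largest root of $\phi(\rho)=\rho^2$.

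A gauge is continuous, $\phi(2R)\le4\phi(R)$, and $\rho(\phi)\ge1$. Moreover,

$$\phi(R)\ge R^2\ \text{ for }R\le\rho(\phi),\qquad\rho(\phi)R\le\phi(R)\le R^2\ \text{ for }R\ge\rho(\phi).\tag{6}$$

**R2($\phi$).** There is a countable set $S\subset M$ such that each point of $M$ is within $\rho(\phi)$ of a point of $S$, and
$$E\sup_{s'\in S}\frac{Z(s'-s)}{\phi(\|s'-s\|)}\le1\qquad\text{for every }s\in S.$$
The term $s'=s$ is taken to be zero.

Moduli of this kind are familiar as sufficient conditions for rates of convergence of the l.s.e. [25].

The first lemma is a Borell-type inequality for sub-Gaussian processes. What matters is that the coefficient of $\eta$ is exactly one.

**Lemma 1.** *Let $W\subset H$ be countable, with $0\in W$ and $E\sup_WZ\le1$. Let $\xi$ be a random linear functional on $\operatorname{span}W$ with $Ee^{\xi(h)}\le e^{\|h\|^2/2}$. Then there is a random variable $\eta\ge0$ such that $Ee^{\eta^2/2}\le2$ and*
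$$\xi(h)\le C_1+\eta\|h\|\qquad\text{for all }h\in\operatorname{conv}W.$$

*Proof.* Put
$$V=\sup\{\lambda\xi(h)-\tfrac12\lambda^2\|h\|^2-C_1\lambda:\ \lambda\ge0,\ h\in\operatorname{conv}W\}.$$
Maximizing in $\lambda$ shows that $\eta=\sqrt{2V}$ satisfies the stated inequality. It remains to prove $Ee^V\le2$. By monotone convergence we may assume that $W$ is finite.

We use the convex hull form of Talagrand's majorizing measure theorem [24, Section 2.4]. It provides an absolute constant $L_0$ and vectors $t_k$, $k\ge2$, with $\|t_k\|\le L_0/\sqrt{\log k}$, such that $W$ lies in the closed convex hull of $\{0,t_2,t_3,\dots\}$. After projecting, we may assume $t_k\in\operatorname{span}W$.

Take $C_1=2L_0$ and $\nu_k=(2\log k)/L_0$. For a finitely supported sequence $n=(n_k)$ of nonnegative integers put
$$h_n=\sum_kn_k\nu_kt_k,\qquad\zeta_n=\xi(h_n)-\tfrac12\|h_n\|^2-2\sum_kn_k\log k.$$

We now round at random, in the manner of Maurey [20]. Let $u=\sum\lambda_kt_k$ be a finite sum with $\lambda_k\ge0$ and $\sum\lambda_k\le\lambda$. Keep $\xi$ fixed, and let $E'$ denote expectation over independent Poisson variables $n_k$ with means $\lambda_k/\nu_k$. Then $E'h_n=u$ and
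$$E'\|h_n\|^2=\|u\|^2+\sum_k\lambda_k\nu_k\|t_k\|^2\le\|u\|^2+2L_0\lambda,\qquad 2E'\sum_kn_k\log k\le L_0\lambda.$$
Hence $\xi(u)-\frac12\|u\|^2-C_1\lambda\le E'\zeta_n\le\sup_n\zeta_n$. By continuity in finite dimension, $V\le\sup_n\zeta_n$. Therefore
$$Ee^V\le\sum_nEe^{\zeta_n}\le\sum_n\prod_kk^{-2n_k}=\prod_{k\ge2}(1-k^{-2})^{-1}=2.\qquad\square$$

The second lemma is the standard step in the proof of Kirszbraun's theorem [17].

**Lemma 2.** *Let $y_1,\dots,y_n$ be points of a Hilbert space and let $r_1,\dots,r_n\ge0$. Suppose that for every probability vector $w$ there is $i$ with $w_i>0$ and $\|y_i-\sum_jw_jy_j\|\le r_i$. Then the balls $\bar U(y_i,r_i)$ have a common point.*

*Proof.* Let $y$ minimize $\max_i(\|y-y_i\|^2-r_i^2)$. By the optimality condition, $y$ is a convex combination of those $y_i$ at which the maximum is attained. The hypothesis, applied to this combination, shows that the maximum is at most zero. $\square$

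**Theorem 1.** *Under **R2($\phi$)** there is an estimator $\hat m$ such that, for every noise satisfying **N1**, every $\theta$ and every $R>0$,*
$$P_\theta\{\|\hat m-m(\theta)\|\ge R\}\le\exp\{-R^2/2+C\phi(R)\}.$$

*Proof.* We attach to each $s\in S$ a ball whose radius measures the evidence against $s$. We then show that these balls always intersect, and take $\hat m$ in the intersection.

*Step 1: the balls.* Put $\ell(y)=Y(y)-\frac12\|y\|^2$. For a finitely supported probability vector $w$ on $S$ write $\bar w=\sum_sw_ss$. Define
$$V_s=\sup_w\Big\{\ell(\bar w)-\ell(s)-C_1\sum_{s'}w_{s'}\phi(\|s'-s\|)\Big\}\in[0,\infty].$$
Rational weights suffice, so $V_s$ is a statistic. Penalties linear in the mixing weights are also used in $Q$-aggregation [5].

Let $\psi(d)=\frac12d^2-8C_1\phi(d)$. The ratio $\psi(d)/d^2$ is nondecreasing and tends to $\frac12$. So for finite $V_s$ the set $\{d\ge0:\psi(d)\le V_s\}$ is a compact interval $[0,r_s]$. If $V_s=\infty$, put $r_s=\infty$.

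*Step 2: the balls $\bar U(s,r_s)$ intersect.* Fix $w$ and put $d_s=\|s-\bar w\|$. Since $Y$ is linear,
$$\sum_sw_s\big(\ell(\bar w)-\ell(s)\big)=\tfrac12\sum_sw_sd_s^2.$$
Also $\phi(\|s'-s\|)\le\phi(2\max(d_s,d_{s'}))\le4\phi(d_s)+4\phi(d_{s'})$. Using this same $w$ in the definition of every $V_s$, we obtain
$$\sum_sw_sV_s\ge\sum_sw_s\psi(d_s).$$
Thus $d_s\le r_s$ for some $s$ with $w_s>0$. By Lemma 2, any finitely many of the balls intersect.

Enumerate $S$, and let $y_n$ be the point of least norm in the intersection of the first $n$ balls. It is a Borel function of their radii. The norms $\|y_n\|$ are nondecreasing and bounded, and $\|y_n-y_k\|^2\le\|y_n\|^2-\|y_k\|^2$ for $n\ge k$. So $\hat m=\lim y_n$ exists, is an estimator, and lies in all the balls.

*Step 3: the tail.* Put $\rho=\rho(\phi)$ and $m=m(\theta)$. Choose $s\in S$ with $\|m-s\|\le\rho$. Apply Lemma 1 to
$$W=\{(s'-s)/\phi(\|s'-s\|):s'\in S\}.$$
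For any $w$, the vector $h=\bar w-s$ belongs to $\lambda\operatorname{conv}W$, where $\lambda=\sum_{s'}w_{s'}\phi(\|s'-s\|)$. By (3),
$$\ell(\bar w)-\ell(s)=\xi(h)+\langle m-s,h\rangle-\tfrac12\|h\|^2\le C_1\lambda+(\eta+\rho)\|h\|-\tfrac12\|h\|^2.$$
Consequently
$$V_s\le\tfrac12(\eta+\rho)^2.\tag{7}$$

For $R\le\rho$ the theorem is trivial by (6). Let $R>\rho$ and suppose $\|\hat m-m\|\ge R$. Then $r_s\ge R-\rho$, so $V_s\ge\psi(R-\rho)$, and (7) gives
$$(\eta+\rho)^2\ge(R-\rho)^2-16C_1\phi(R).$$
If $\eta\le R$, this and $\rho R\le\phi(R)$ imply $\eta^2\ge R^2-(16C_1+4)\phi(R)$. The same inequality is obvious if $\eta>R$. By Markov's inequality its probability is at most
$$2\exp\{-R^2/2+(8C_1+2)\phi(R)\}.$$
Since $\phi(R)\ge1$, we can take $C=8C_1+3$. $\square$

The condition is also necessary.

**Theorem 2.** *Let $\phi$ be a gauge. If some estimator satisfies (2) for all noises of a full class, then **R2($C\phi$)** holds.*

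*Proof.* We use two facts about the maximum of finitely many jointly Gaussian centred variables. First, its mean exceeds its median by at most the largest standard deviation. Second, by Sudakov's inequality, $N$ points at mutual distances greater than $r/2$ satisfy $E\max Z\ge cr\sqrt{\log N}$. We fix this $c\le1$ for the proof.

*Step 1: change of measure.* Let $F\subset M$ be finite, let $s\in F$, and take an $F$-Gaussian noise from the class. Put $\rho_0=\rho(4\phi)\ge4$ and $\mathcal A=\{\|\hat m-s\|<\rho_0\}$. By (2),
$$Q_s(\mathcal A^c)\le e^{-\rho_0^2/4}\le e^{-4}.$$

Let $s'\in F$ and $d=\|s'-s\|$. If $d>\rho_0$, then (2) at $s'$ and (6) for the gauge $4\phi$ give
$$Q_{s'}(\mathcal A)\le\exp\{-\tfrac12(d-\rho_0)^2+\phi(d)\}\le\exp\{-\tfrac12d^2+5\phi(d)\}.$$
If $d\le\rho_0$, the last expression is at least one, so the resulting bound still holds. By (4), the $Q_s$-expectation of $\mathbf 1_{\mathcal A}e^{\xi(s'-s)}$ is at most $e^{5\phi(d)}$. Hence
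$$Q_s\big(\mathcal A\cap\{\xi(s'-s)>5\phi(d)+t\}\big)\le e^{-t},\qquad t>0.\tag{8}$$

*Step 2: local covering numbers.* Put $C_2=(26/c)^2$ and $\rho_1=\rho(2C_2\phi)$. Let $r\ge\rho_1$ and $\gamma=\phi(r)/r$. By (6), $2C_2\gamma^2\le\phi(r)$.

Suppose a closed ball of radius $r$ contains a set $F\subset M$ of $N=\lceil e^{C_2\gamma^2}\rceil$ points at mutual distances greater than $r/2$. Then $C_2\gamma^2\le\log N\le\phi(r)$. Fix $s\in F$ and apply (8) with $t=\log4N$. Since $\frac14+e^{-4}<\frac12$, the median of $\max_{s'\in F}Z(s'-s)$ is at most $20\phi(r)+\log4N$. Therefore
$$26\phi(r)\le cr\sqrt{\log N}\le20\phi(r)+\log4N+2r\le25\phi(r),$$
which is impossible. Taking a maximal separated set, we conclude that the part of $M$ in any closed ball of radius $r\ge\rho_1$ is covered by at most $e^{\phi(r)/2}$ closed balls of radius $r/2$.

*Step 3: the net.* Let $S$ be a maximal subset of $M$ with mutual distances greater than $2\rho_1$. A ball of radius less than $\rho_1$ contains at most one point of $S$. Iterating Step 2 and using $\phi(2^{-j}r)\le2^{-j}\phi(r)$, we get
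$$\#\big(S\cap\bar U(s,r)\big)\le\exp\Big\{\tfrac12\sum_{j\ge0}\phi(2^{-j}r)\Big\}\le e^{\phi(r)}.$$

Fix $s\in S$ and list $S$ as $s_1=s,s_2,\dots$ in order of the distances $d_k=\|s_k-s\|$. Then $\phi(d_k)\ge\log k$. Apply (8) with $F=\{s_1,\dots,s_n\}$ and $t=3\phi(d_k)$:
$$P\Big\{\max_{k\le n}\frac{Z(s_k-s)}{\phi(d_k)}>8\Big\}\le e^{-4}+\sum_{k\ge2}k^{-3}<\tfrac12.$$
The variables in this maximum have variances at most one, so its mean is at most $9$. By monotone convergence the same holds for the supremum over $S$.

Every point of $M$ is within $2\rho_1$ of a point of $S$. Also $4C_2\phi(2\rho_1)\ge(2\rho_1)^2$, so $2\rho_1\le\rho(4C_2\phi)$. Since $4C_2\ge9$, condition **R2($4C_2\phi$)** holds. $\square$

For linear gauges the two theorems take a simple form. Let $\Gamma(M)$ be the infimum of those $\gamma\ge1$ for which $M$ has a countable $\gamma$-net $S\subset M$ with
$$\sup_{s\in S}E\sup_{s'\in S}\frac{Z(s'-s)}{\|s'-s\|}\le\gamma.$$

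**Corollary 1.** *Fix a full class. Let $r^*$ be the infimum of those $r\ge1$ for which some estimator satisfies*
$$P_\theta\big\{\|\hat m-m(\theta)\|\ge r+\sqrt{2\log(1/\delta)}\big\}\le\delta$$
*for all $\delta\in(0,1)$, all $\theta$ and all noises of the class. Then $c\,\Gamma(M)\le r^*\le C\,\Gamma(M)$.*

*Proof.* The displayed bound implies (2) with $\phi(R)=rR$. Conversely, (2) with $\phi(R)=\gamma R$ implies the displayed bound with $r=2\gamma$. Apply Theorems 1 and 2. $\square$

**Remark 1.** It is essential that $\hat m$ may leave $M$. Let $m,m'\in M$ be at distance $d$, and let their midpoint be at distance $\delta$ from $M$. Put $R^2=d^2/4+\delta^2$. By the parallelogram law, every point of $M$ is at distance at least $R$ from $m$ or from $m'$. By (5), any $M$-valued estimator errs by at least $R$ with probability at least $\Psi(\sqrt{R^2-\delta^2})$ for one of these two signals. When $\delta$ is of order $R$, this is a strictly worse rate. The remark applies to the signal fitted by least squares or by maximum likelihood.

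Condition **R2** is easy to verify.

**Lemma 3.** *(a) If $M$ contains a $1$-net of $N\ge2$ points, then **R2($\phi$)** holds with $\phi(R)=R\sqrt{2\log N}$.*

*(b) Let $D\ge1$. Suppose that for all $m\in M$ and $r\ge\sqrt D$ the set $M\cap\bar U(m,r)$ is covered by at most $e^D$ closed balls of radius $r/2$ centred in $M$. Then **R2($\phi$)** holds with*
$$\phi(R)=CR\sqrt{D+\log\log(R+e)}.$$

*Proof.* Part (a) is the usual bound for the mean of a Gaussian maximum.

For (b), let $S$ be a maximal subset of $M$ with mutual distances greater than $2\sqrt D$, and fix $s\in S$. A ball of radius less than $\sqrt D$ contains at most one point of $S$. So for every $k$ the set $S\cap\bar U(s,r)$ is covered by at most $e^{Dk}$ balls of radius $2^{-k}r$. By Dudley's bound, the variables
$$G_j=2^{-j}\max\{Z(s'-s):s'\in S\cap\bar U(s,2^j)\}$$
satisfy $EG_j\le C\sqrt D$. By Gaussian concentration, $G=\sup_{j\ge2}(G_j-C\sqrt D-2\sqrt{\log j})_+$ satisfies
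$$EG\le\sqrt{\pi/2}\sum_{j\ge2}j^{-2}<1.$$

For $s'\ne s$ we have $d=\|s'-s\|\in(2^{j-1},2^j]$ with some $j\ge2$. Then $\log j\le1+\log\log(d+e)$ and $Z(s'-s)\le2d\,(G+C\sqrt D+2\sqrt{\log j})$. This proves the expectation bound. Finally, $\rho(\phi)\ge2\sqrt D$ once the constant in $\phi$ is at least $2$. $\square$

## 3. Large deviations of parameter estimators

Let $g:\Theta\to\mathbb R^p$ be the quantity to be estimated. Put $z_p=\Psi^{-1}(1/(p+1))$, so that $0\le z_p\le\sqrt{2\log(p+1)}$.

**Definition 3.** Consider any family of triples $(\theta_i,x_i,K_i)$, $i\in I$, where $\theta_i\in\Theta$, $x_i>0$, and $K_i\subset\mathbb R^p$ is compact and convex. The family is *compatible* if, for every nonempty $J\subset I$ with at most $p+1$ elements,
$$\bigcap_{i\in J}U(m(\theta_i),x_i)\ne\emptyset\ \Longrightarrow\ \bigcap_{i\in J}K_i\ne\emptyset.$$

A triple expresses the requirement that under $\theta_i$ the estimator leave $K_i$ with probability about $e^{-x_i^2/2}$ at most. The next theorem says which requirements can be met together.

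**Theorem 3.** *(a) If **R2($\phi$)** holds and the family is compatible, there is an estimator $\hat g$ such that, for all $i$ and all noises satisfying **N1**,*
$$P_{\theta_i}\{\hat g\notin K_i\}\le\exp\{-x_i^2/2+C\phi(x_i)\}.$$

*(b) If some estimator $\tilde g$ satisfies $P_{\theta_i}\{\tilde g\notin K_i\}\le\Psi(x_i+z_p)$ for all $i$ and all noises of a full class, then the family is compatible.*

*Proof.* (a) For $y\in H$ let $K(y)$ be the intersection of those $K_i$ for which $\|y-m(\theta_i)\|<x_i$. If there are none, put $K(y)=\mathbb R^p$. By Helly's theorem, $K(y)$ is nonempty. The graph of $K$ is closed because the balls are open. So $\{y:K(y)\cap K'\ne\emptyset\}$ is closed for each compact $K'$, and the measurable selection theorem gives a Borel map $\pi$ with $\pi(y)\in K(y)$.

Put $\hat g=\pi(\hat m)$. If $\hat g\notin K_i$, then $\|\hat m-m(\theta_i)\|\ge x_i$, and Theorem 1 applies.

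(b) Let $y$ lie in all the balls indexed by $J$, and put $F=\{m(\theta_i):i\in J\}$. After projecting, we may assume $y\in\operatorname{span}F$. Take an $F$-Gaussian noise from the class. By (4),
$$Q_y\{\tilde g\notin K_i\}<\Psi(z_p)=\frac1{p+1},\qquad i\in J.$$
So $\tilde g$ lies in $\bigcap_{i\in J}K_i$ with positive $Q_y$-probability, and this intersection is nonempty. $\square$

It follows that whatever an estimator achieves under Gaussian noise can be achieved, with the same leading term, under every sub-Gaussian noise.

**Corollary 2.** *Assume **R2($\phi$)** and fix a full class. For every estimator $\tilde g$ there is an estimator $\hat g$ with the following property. Let $\theta\in\Theta$, $x>0$, and let $K$ be compact and convex. If $P_\theta\{\tilde g\notin K\}\le\Psi(x+z_p)$ throughout the class, then*
$$P_\theta\{\hat g\notin K\}\le\exp\{-x^2/2+C\phi(x)\}$$
*for every noise satisfying **N1**.*

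*Proof.* Apply (b) and then (a) to the family of all such triples. $\square$

Now fix any norm $|\cdot|$ on $\mathbb R^p$ and a full class. Define
$$\alpha(R)=\inf_{\hat g}\sup_{\theta,\varepsilon}P_\theta\{|\hat g-g(\theta)|>R\}.$$
Let $\operatorname{rad}$ denote the radius of the smallest closed ball containing a set, and put
$$x(R)=\inf\{\operatorname{rad}m(J):\ J\subset\Theta,\ \#J\le p+1,\ \operatorname{rad}g(J)>R\}.$$
This is the critical size of a deterministic error in the signal for recovering $g$ within $R$. For $p=1$,

$$x(R)=\tfrac12\inf\{\|m(\theta)-m(\tau)\|:\ |g(\theta)-g(\tau)|>2R\}.\tag{9}$$

**Corollary 3.** *If **R2($\phi$)** holds and $0<x(R)<\infty$, then*
$$\Psi(x(R)+z_p)\le\alpha(R)\le\exp\{-x(R)^2/2+C\phi(x(R))\}.$$

*Proof.* The family $(\theta,x,\bar U(g(\theta),R))$, $\theta\in\Theta$, is compatible exactly when $x\le x(R)$. Use Theorem 3(a) at $x=x(R)$, and Theorem 3(b) as $x\downarrow x(R)$. $\square$

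Thus $-\log\alpha(R)\sim x(R)^2/2$ whenever $\phi(x(R))+\log(p+1)=o(x(R)^2)$. The model, the noise, $p$ and $R$ may all vary with $T$. The link between estimation and deterministic recovery follows the idea of [6]. For a fixed Gaussian model with vanishing noise, limits of this type belong to the theory of [22].

We return to (1). From now on $|\cdot|$ is the Euclidean norm.

**Lemma 4.** *Assume **R2($\phi$)**. Let $k>0$ and $L\ge0$, and suppose that*
$$|g(\theta)-g(\tau)|\le k^{-1}\|m(\theta)-m(\tau)\|+L\qquad\text{for all }\theta,\tau.$$
*Then one estimator satisfies, for all $\theta$, all $x>0$ and all noises satisfying **N1**,*
$$P_\theta\{|\hat g-g(\theta)|>x/k+L\}\le\exp\{-x^2/2+C\phi(x)\}.$$

*Proof.* After rescaling $g$ we may take $k=1$. By Theorem 3 it suffices to show that the triples $(\theta,x,\bar U(g(\theta),x+L))$ are compatible. This is the extension argument of [17, 9], which has also been used for stable deterministic reconstruction [1].

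Write $m_i=m(\theta_i)$ and $g_i=g(\theta_i)$, and suppose $\|y-m_i\|<x_i$ for finitely many $i$. For a probability vector $w$ put $\bar g=\sum w_ig_i$. We have $\|m_i-m_j\|\le x_i+x_j$ and $\frac12\sum_{i,j}w_iw_j\|m_i-m_j\|^2\le\sum_iw_i\|m_i-y\|^2$. Hence
$$\sum_iw_i|g_i-\bar g|^2=\tfrac12\sum_{i,j}w_iw_j|g_i-g_j|^2\le\tfrac12\sum_{i,j}w_iw_j(\|m_i-m_j\|+L)^2\le\sum_iw_i(x_i+L)^2.$$
Lemma 2 completes the proof. $\square$

Let $\Theta\subset\mathbb R^q$, and let a model and a full class be given for each $T$. Denote the signals by $m_T(\theta)$, and let $s_T$ be invertible matrices. Let $b^*$ be the supremum of those $b\ge0$ for which some estimators satisfy (1) for all large $T$ and $R$, uniformly in $\theta$ and in the noise. Put
$$\kappa=\lim_{L\to\infty}\inf\Big\{\frac{\|m_T(\theta)-m_T(\tau)\|}{|s_T(\theta-\tau)|}:\ T>L,\ |s_T(\theta-\tau)|>L\Big\}.$$

**Theorem 4.** *If **R2($\phi$)** holds with the same gauge for all large $T$, then $b^*=\kappa^2/2$.*

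*Proof.* Let $0<k<\kappa$. For some $L$, the hypothesis of Lemma 4 holds with $g(\theta)=s_T\theta$ for all $T>L$. Since $\phi(x)=o(x^2)$, every $b<k^2/2$ is attained.

Let $k>\kappa$. There are pairs $\theta,\tau$ with arbitrarily large $T$ and $2R=|s_T(\theta-\tau)|$ for which $\|m_T(\theta)-m_T(\tau)\|<2kR$. Apply (5) at the midpoint of the two signals. For one of them the probability in (1) is at least $\Psi(kR)$. So $\Psi(kR)\le B_0e^{-bR^2}$ for arbitrarily large $R$, and $b\le k^2/2$. $\square$

The next condition is the one under which (1) is proved in [13].

**R3.** There are $0<c_0<c_1$ such that, for $T>T_0$ and all $\theta,\tau$,
$$c_0|s_T(\theta-\tau)|^2\le\|a(\cdot,\theta)-a(\cdot,\tau)\|^2\le c_1|s_T(\theta-\tau)|^2.$$

**Corollary 4.** *Let $B=d_0I$, assume **R3**, and put $D=q\log(1+4\sqrt{c_1/c_0})$. There are estimators $\hat\theta_T$ such that, for all $T>T_0$ and $x>0$,*
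$$P_\theta\big\{|s_T(\hat\theta_T-\theta)|>x\sqrt{d_0/c_0}\big\}\le\exp\big\{-x^2/2+Cx\sqrt{D+\log\log(x+e)}\big\}.$$
*Moreover, $b^*=\kappa^2/2\ge c_0/(2d_0)$.*

*Proof.* Condition **R3** and the volume bound for nets in $\mathbb R^q$ give the hypothesis of Lemma 3(b) with this $D$. Apply Lemma 4 with $k=\sqrt{c_0/d_0}$ and $L=0$, and then Theorem 4. $\square$

**Remark 2.** Every $b<c_0/(2d_0)$ is attained without knowing $d_0$. Construct the estimator for $B=I$, but replace $\phi$ in $V_s$ and $\psi$ by a gauge $\phi_1\ge\phi$ with $\phi=o(\phi_1)$. Put $\sigma=\sqrt{d_0}$. Then $\sigma\phi\le\phi_1+C_\sigma$ for some constant $C_\sigma$ independent of $T$. Lemma 1 for $\xi/\sigma$ replaces (7) by $V_s\le\frac12(\sigma\eta+\rho)^2+C_1C_\sigma$. Step 3 of Theorem 1 then gives the tail $\exp\{-R^2/(2d_0)+o(R^2)\}$ for $\hat m$, uniformly in $T$. The map $\pi$ does not depend on $d_0$.

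## 4. Large deviations under a stationary jointly strictly sub-Gaussian noise

If the noise is stationary with spectral density at most $f_0$, one can take $d_0=2\pi f_0$ [13, Corollary 1]. Under **R3**, Corollary 4 then gives every $b<c_0/(4\pi f_0)$.

Our results also apply when **R3** fails and the spectral density is unbounded. We show this for a harmonic of known amplitude $A>0$:
$$a(t,\theta)=A\cos(\omega t+\beta),\qquad\theta=(\omega,\beta)\in\Lambda\times[0,2\pi].$$
Here $\Lambda\subset(0,\infty)$ is a nondegenerate compact interval. For convenience the observation interval is shifted to $[-T/2,T/2]$.

**N2.** The noise is a stationary j.s.s.-G. process with a given spectral density $f$. This density is positive and continuous in a neighbourhood of $\Lambda$, and $\int_{\mathbb R}(1+\lambda^2)^{-n}f(\lambda)^{-1}d\lambda<\infty$ for some $n$.

Poles of $f$ away from $\pm\Lambda$ are allowed, so the noise may have long memory. We take for $B$ the covariance operator. Put
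$$f^*=\max_\Lambda f,\qquad\operatorname{sinc}v=\frac{\sin v}v,\qquad\sigma(r)=\sup_{v\ge r}|\operatorname{sinc}v|.$$

**Lemma 5.** *Under **N2**, condition **R1** holds, and $M$ has a $1$-net of $O(T^3)$ points. Uniformly in $\theta_j=(\omega_j,\beta_j)$,*
$$\frac{\|m(\theta_1)-m(\theta_2)\|^2}T=\frac{A^2}{4\pi}\Big(\frac1{f(\omega_1)}+\frac1{f(\omega_2)}\Big)\Big(1-\cos(\beta_1-\beta_2)\operatorname{sinc}\frac{T(\omega_1-\omega_2)}2\Big)+o(1).\tag{10}$$

*Proof.* Write $\hat u(\lambda)=\int e^{i\lambda t}u(t)dt$, so that $\langle B\Delta,\Delta\rangle=\int f|\hat\Delta|^2$. Let $v\in L_2(\mathbb R)$ be any extension of $u\in H$. By Plancherel's identity,

$$\|B^{-1/2}u\|^2=\sup_{\Delta\in H}\{2\langle u,\Delta\rangle-\langle B\Delta,\Delta\rangle\}\le\frac1{4\pi^2}\int\frac{|\hat v|^2}f.\tag{11}$$

Finiteness of the supremum is equivalent to $u\in B^{1/2}H$.

Let $\chi$ be smooth with compact support. Put $\chi_T(t)=\chi(t/T)$, $a_j=a(\cdot,\theta_j)$ and $u_j=\chi_Ta_j$. For $G=f$ and for $G=1/f$ we claim that, uniformly in the parameters,

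$$\int G\,\hat u_j\overline{\hat u_k}=2\pi G(\omega_j)\int u_ju_k+o(T).\tag{12}$$

Indeed, $\hat u_j$ is a linear combination, with bounded coefficients, of the functions $T\hat\chi(T(\lambda\pm\omega_j))$. The function $\hat\chi$ decreases faster than any power. So **N2** gives
$$\int|G-G(\omega_j)||\hat u_j|^2=o(T),\qquad\int|G-G(\omega_j)||\hat u_k|^2=O(T).$$
The Cauchy–Schwarz inequality yields (12).

Take $\chi=1$ on $[-\frac12,\frac12]$. Then (11) proves **R1**. Apply (11) and (12) to the derivatives of $a$ in $\beta$ and $\omega$, using $t\chi(t)$ in place of $\chi$ for the latter. This gives $\|m(\theta)-m(\tau)\|=O(T^{3/2})|\theta-\tau|$, and hence the net.

Now put
$$u=a_1-a_2,\qquad u_f=\frac{a_1}{2\pi f(\omega_1)}-\frac{a_2}{2\pi f(\omega_2)}.$$
Let $0\le\chi\le1$ differ from the indicator of $[-\frac12,\frac12]$ on a set of measure at most $\delta$. If $\chi=1$ on this interval, take $v=\chi_Tu$ in (11). By (12),
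$$\|B^{-1/2}u\|^2\le\langle u,u_f\rangle+O(\delta T)+o(T).$$
If instead $\chi$ is supported in the interval, take $\Delta=\chi_Tu_f$. This gives the reverse inequality with errors of the same size. Hence $\|B^{-1/2}u\|^2=\langle u,u_f\rangle+o(T)$. Formula (10) now follows from

$$\langle a_j,a_k\rangle=\frac{A^2T}2\cos(\beta_j-\beta_k)\operatorname{sinc}\frac{T(\omega_j-\omega_k)}2+O(1).\tag{13}$$

$\square$

**Theorem 5.** *Under **N2**, for every $r>0$,*
$$\lim_{T\to\infty}-\frac1T\log\inf_{\hat\omega}\sup_{\theta,\varepsilon}P_\theta\{T|\hat\omega-\omega|>r\}=\frac{A^2(1-\sigma(r))}{16\pi f^*}.$$
*The limit is the same whether $\varepsilon$ is Gaussian or ranges over all j.s.s.-G. processes with spectral density $f$.*

*Proof.* Both classes are full. By Lemmas 5 and 3(a), **R2($\phi$)** holds with $\phi(R)=O(\sqrt{\log T})R$. Take $g(\theta)=T\omega$. By (9) and (10),
$$\frac{x(r)^2}T\to\frac{A^2(1-\sigma(r))}{8\pi f^*}.$$
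The infimum is approached by frequencies within $O(1/T)$ of a maximum point of $f$ on $\Lambda$, with phase difference $0$ or $\pi$. Corollary 3 completes the proof. $\square$

## 5. Two examples

The first example shows that the l.s.e. misses the optimal rate for the parameter itself. The second shows that the iterated logarithm in Lemma 3 cannot be removed.

**Example 1.** Consider the model of Section 4 with Gaussian noise, and let $\omega_T$ be the l.s.e. of the frequency. Let $v_1\approx4.493$ be the positive minimum point of $\operatorname{sinc}$, and put $\sigma_1=-\operatorname{sinc}v_1\approx0.217$. Take $\theta=(\omega_0,0)$ with $f(\omega_0)=f^*$. We claim that, for $0<r<2v_1$,

$$\limsup_{T\to\infty}-\frac1T\log P_\theta\{T|\omega_T-\omega_0|>r\}\le\frac{A^2(1-\sigma_1)}{16\pi f^*}.\tag{14}$$

Put $\theta'=(\omega_0\pm2v_1/T,\pi)$, with the sign chosen so that the frequency lies in $\Lambda$. Fix $\lambda\in(\frac12,1)$ and let $y=(1-\lambda)m(\theta)+\lambda m(\theta')$.

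The variables $\langle\varepsilon,a(\cdot,\tau)\rangle$ have variances $O(T)$ uniformly in $\tau$, because $f$ is integrable and is bounded near $\Lambda$. A union bound over a grid of mesh $T^{-2}$, together with $\|\varepsilon\|=O_P(\sqrt T)$, gives
$$\sup_\tau|\langle\varepsilon,a(\cdot,\tau)\rangle|=O_P(\sqrt{T\log T}).$$

Write $\tau=(\omega_0\pm2v/T,\beta)$. By (13), under $Q_y$ the l.s.e. maximizes a function that is uniformly within $o_P(1)$ of $\Phi(v)\cos\beta$, where
$$\Phi(v)=(1-\lambda)\operatorname{sinc}v-\lambda\operatorname{sinc}(v-v_1).$$
We have $\Phi(v)\ge-\lambda-(1-\lambda)\sigma_1$, with equality only at $v=v_1$. We also have $\Phi(v)\le1-\lambda+\lambda\sigma_1<\lambda+(1-\lambda)\sigma_1$. Therefore $\max_{|v|\le r/2}|\Phi(v)|<|\Phi(v_1)|$, and
$$Q_y\{T|\omega_T-\omega_0|>r\}\to1.$$
By (5), the probability in (14) is at least $\Psi(\lambda\|m(\theta)-m(\theta')\|)$ for large $T$. Use (10) and let $\lambda\downarrow\frac12$ to obtain (14).

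For $v_1<r<2v_1$ we have $\sigma(r)<\sigma_1$. In this range the error probability of the l.s.e. exceeds the minimax one by a factor exponential in $T$. At $r=2\pi$, which is an error of one Fourier frequency, the optimal rate is about $0.872\,A^2/(16\pi f^*)$. The rate of the l.s.e. is at most $0.783\,A^2/(16\pi f^*)$.

**Example 2.** Let $a(t,\theta)=\mathbf 1_{[0,\theta]}(t)$ with $t,\theta\in[0,T]$, and let $B=I$. Then $\|m(\theta)-m(\tau)\|^2=|\theta-\tau|$. Lemma 3(b) applies with $D=\log4$. So (2) is attained for all $T$ with
$$\phi(R)=CR\sqrt{1+\log\log(R+e)}.$$

Conversely, suppose that (2) is attained for all $T$ with one gauge $\phi$. By Theorem 2, **R2($C\phi$)** holds for all $T$. Put $\rho=\rho(C\phi)$. Every subinterval of $[0,T]$ of length $2\rho^2$ contains the parameter of a point of the net.

Fix $j_0$ with $4^{j_0}\ge2\rho^2$, and take $T=4^{J+1}$ with $J>j_0$. Choose parameters $\tau\le\rho^2$ and $\tau_j$ of net points with $\tau_j-\tau\in[4^j,2\cdot4^j]$ for $j_0\le j\le J$. The vectors $m(\tau_j)-m(\tau)$ have lengths at most $2^{J+1}$. After normalization their pairwise inner products are at most $2^{-1/2}$. Sudakov's inequality and **R2($C\phi$)** give
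$$c\sqrt{\log(J-j_0+1)}\le C\,\frac{\phi(2^{J+1})}{2^{J+1}}.$$
Hence $\phi(R)\ge cR\sqrt{\log\log R}$ for all large $R$. In the change-point model, the best second-order term that one estimator can achieve at all levels therefore has exact order $R\sqrt{\log\log R}$.

## References

1. Balan, R., Zou, D.: On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem. Linear Algebra Appl. 496 (2016).
2. Birgé, L.: Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist. 42, 273–325 (2006).
3. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013).
4. Buldygin, V.V., Kozachenko, Yu.V.: Metric Characterization of Random Variables and Random Processes. AMS (2000).
5. Dai, D., Rigollet, P., Zhang, T.: Deviation optimal learning using greedy Q-aggregation. Ann. Statist. 40, 1878–1905 (2012).
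6. Donoho, D.L.: Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270 (1994).
7. Ermakov, M.: The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. Electron. J. Stat. 6, 2150–2184 (2012).
8. Golubev, Yu., Spokoiny, V.: Exponential bounds for minimum contrast estimators. Electron. J. Stat. 3, 712–746 (2009).
9. Grünbaum, F., Zarantonello, E.H.: On the extension of uniformly continuous mappings. Michigan Math. J. 15, 65–74 (1968).
10. Ibragimov, I.A., Has'minskii, R.Z.: Statistical Estimation: Asymptotic Theory. Springer (1981).
11. Ivanov, A.V.: Asymptotic expansions for distributions of least squares estimators of parameters of nonlinear regression. Teor. Veroyatn. Primen. 21, 571–583 (1976).
12. Ivanov, A.V.: Large deviations of regression parameter estimate in the models with stationary sub-Gaussian noise. Theory Probab. Math. Statist. 95, 99–108 (2017).
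13. Ivanov, A.V., Orlovskyi, I.V.: Large deviations of regression parameter estimator in continuous-time models with sub-Gaussian noise. Mod. Stoch. Theory Appl. 5, 191–206 (2018).
14. Juditsky, A., Nemirovski, A.: Nonparametric estimation by convex programming. Ann. Statist. 37, 2278–2300 (2009).
15. Kester, A.D.M., Kallenberg, W.C.M.: Large deviations of estimators. Ann. Statist. 14, 648–664 (1986).
16. Khribch, E.M., Chérief-Abdellatif, B.-E.: Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552 (2026).
17. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. 22, 77–108 (1934).
18. Ma, T., Verchand, K.A., Samworth, R.J.: High-probability minimax lower bounds. arXiv:2406.13447 (2024).
19. Neykov, M.: On the minimax rate of the Gaussian sequence model under bounded convex constraints. IEEE Trans. Inform. Theory 69 (2023).
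20. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–1981).
21. Prakasa Rao, B.L.S.: On the exponential rate of convergence of the least squares estimator in the nonlinear regression model with Gaussian errors. Statist. Probab. Lett. 2, 139–142 (1984).
22. Puhalskii, A., Spokoiny, V.: On large-deviation efficiency in statistical inference. Bernoulli 4, 203–272 (1998).
23. Sieders, A., Dzhaparidze, K.: A large deviation result for parameter estimators and its application to nonlinear regression analysis. Ann. Statist. 15, 1031–1049 (1987).
24. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes. Springer (2014).
25. van de Geer, S.: Estimating a regression function. Ann. Statist. 18, 907–924 (1990).
26. van Handel, R.: On the subgaussian comparison theorem. Preprint (2025).
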